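# The Price of Depth in Simultaneous Learning and Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can recover missing information by chaining learned predictors, each trained on the predictions of the earlier ones. Michael (2014) showed that this can be done soundly, with a time bound that is doubly exponential in the depth $d$ of the chain. He asked whether polynomial time is possible beyond constant depth.

We settle this question for three natural guarantees on the underlying learner. If the learner predicts hidden values correctly on every list of examples, time polynomial in $d$ suffices. If it only agrees with visible values, and no value is hidden too reliably, we give a singly exponential algorithm. Its exponent is optimal if learning parity with low noise is hard. If the learner is correct only on the given population, we prove unconditionally that no black-box procedure avoids the double exponential.

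## Introduction

Suppose that a clinic keeps records in which findings are defined from measurements, syndromes from findings, and diagnoses from syndromes. Any derived entry may be left blank. To learn the rule for a diagnosis, a doctor may first have to fill in the syndromes, using rules that were themselves learned and are occasionally wrong. The mistakes at one level thus become corrupted training data at the next.

Michael (2014) formalized this process as *simultaneous learning and prediction* (SLAP). His Theorem 6 turns a *base algorithm* for learning single predictors into a chain of $d$ layers over $n$ attributes. Except with probability $\delta$, the chain makes a wrong prediction on at most an $\varepsilon$ fraction of the records. His Theorem 7 adds that in hierarchical settings the chain fills in every blank.

To keep its training data free of mistakes, his algorithm learns layer $k$ to error $(\varepsilon/p)^{c^{d-k}}$, for a polynomial $p$ and a constant $c$. This gives the time bound $(nd/\varepsilon\delta)^{2^{O(d)}}$, and efficiency for super-constant $d$ was left open. We therefore ask: *What does one more layer really cost?*

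The answer turns on which lists of records the guarantee of the base algorithm covers, a point that the original statement leaves implicit. In the summary below, $w\le n$ attributes may be missing, and the base algorithm needs $s$ records to reach constant accuracy.

| Scenario | Guarantee of the base algorithm | Cost of depth $d$ |
|---|---|---|
| 1 | Correct on hidden values, on every list | $\mathrm{poly}(n,d,1/\varepsilon,1/\delta)$ time (Theorem 2) |
| 2 | Agrees with visible values, on every list; each value is visible with probability at least $\eta$ | $\tilde O\big(w\,(120sw/\eta)^d/\varepsilon\big)$ records (Theorem 4), with conditionally optimal exponent (Theorem 5) |
| 3 | Correct on hidden values, under every masking of the given population | $n^{2^{\Theta(d)}}$ records for black-box procedures, at constant $\varepsilon,\delta$ (Theorem 7) |

The first two rows improve Michael's bound and keep his completeness guarantee. The third shows that such an improvement requires a guarantee beyond the one his proof uses.

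The lower bound in the second row is not restricted to black-box procedures. Its base algorithm is Gaussian elimination, and its values are hidden by fair coins. Under a standard cryptographic assumption, it rules out polynomial time at every unbounded depth.

## Preliminaries and Notation

Let $\mathcal A=\{x_1,\dots,x_n\}$ be the attributes. A ***complete assignment*** $a$ gives each attribute a value. An ***observed assignment*** $o$ may give $*$ instead to attributes in a known set $\mathcal W$ of size $w$; such attributes are ***masked***. We write $o\sqsubseteq o'$ if $o'$ agrees with every entry of $o$ other than $*$.

A ***source*** is a discrete distribution over pairs $(a,o)$ with $o\sqsubseteq a$. Algorithms see only independent draws of $o$, called ***rows***. The ***environment*** $\mathcal D$ is the source on which performance is measured. In Michael's terms, $a$ is drawn from the list $\mathcal S$ and $o$ is produced by the masking process.

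A ***predictor*** $P$ for $x_i$ reads the other entries of an assignment and returns a value or $*$. It returns a value when all those entries are known. It is also ***classical***: if $P(o)\ne *$ and $o\sqsubseteq o'$, then $P(o')=P(o)$. We say that $P$ ***errs*** on $(a,o)$ if $P(o)\notin\{*,a[i]\}$. It ***conflicts*** with $o$ if $P(o)$ and $o[i]$ are different and neither is $*$. A learner can detect conflicts, but in general it cannot detect errors.

Michael's predictors are in addition ***exact***, meaning that they abstain only when two completions of their input yield different values. The base algorithms in our lower bounds return exact predictors. The votes used in Scenario 2 need not be exact, and we return to this after Theorem 4.

A ***policy*** $\mathbb P$ is a sequence of layers, each with at most one predictor per attribute. The layers are applied in order. The predictors of a layer act in parallel and write only to masked entries. The policy is ***sound*** on $(a,o)$ if $\mathbb P(o)\sqsubseteq a$, and ***complete*** on $o$ if $\mathbb P(o)$ contains no $*$.

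An environment is ***$d$-stratified*** if $\mathcal A$ splits into possibly empty strata $\mathcal A_0,\dots,\mathcal A_d$, with $\mathcal W=\mathcal A\setminus\mathcal A_0$, such that each attribute of $\mathcal W$ is a function of the lower strata. We make the always visible stratum $\mathcal A_0$ explicit, since without it all attributes would be constant. A predictor is ***focused*** if it reads only strata below that of its target. A policy or base algorithm is focused if all its predictors are.

A ***base algorithm*** $\mathcal L_{\rm base}$ takes $x_i\in\mathcal W$, $\varepsilon$ and $\delta$, draws rows, and returns a predictor for $x_i$. Whatever rows it receives, training and evaluation take time polynomial in $n,1/\varepsilon,1/\delta$.

**Definition 1 (Guarantees).** *$\mathcal L_{\rm base}$ is **sound on** a source if, given rows from that source, it returns except with probability $\delta$ a predictor that errs with probability at most $\varepsilon$. It is **consistent on** the source if the same holds for conflicts in place of errors.*

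**Definition 2 (Derived Sources).** *A **variant** of $\mathcal D$ is a source whose complete assignments all occur in $\mathcal D$. A **re-masking** is a variant in which $a$ is distributed as in $\mathcal D$. The **corrected run** of a policy is the re-masking obtained by applying the policy to $o$, but writing the true value whenever a predictor fills in an entry.*

Michael's proof uses soundness on the corrected runs of the policies that his algorithm builds. It makes mistakes so rare that the training rows coincide with rows of these runs.

We shall need two elementary facts. The second is the induction behind Michael's Theorem 7.

**Lemma 1 (Properties of Policies).**

*(i) If $o\sqsubseteq o'$ and $\mathbb P$ is sound on both $(a,o)$ and $(a,o')$, then $\mathbb P(o)\sqsubseteq\mathbb P(o')$.*

*(ii) In a $d$-stratified environment, suppose that for each $k=1,\dots,d$, layer $k$ of $\mathbb P$ has a focused predictor for every attribute of $\mathcal A_k$. Then $\mathbb P$ is complete on every row.*

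*Proof.* (i) Entries are never overwritten, so all intermediate assignments agree with $a$. Let $z\sqsubseteq z'$ be the two assignments before some layer, and suppose that the layer writes $a[j]$ into $z$. Either $z'$ already holds $a[j]$, or the same predictor writes it there, being classical. Hence the layer preserves $\sqsubseteq$.

(ii) By induction, strata $\mathcal A_0,\dots,\mathcal A_k$ are filled in after layer $k$. □

## Can Depth be Afforded?

We give two algorithms. Both call the base algorithm on rows whose distribution differs from that of the population, which the original SLAP algorithm never does.

### Scenario 1: Soundness on All Variants

Michael applies his base algorithm both to explicit lists, on which it can be made perfectly sound, and to sampled populations. If one base algorithm supports both uses, they can be combined.

**Theorem 2 (Polynomial Dependence on Depth).** *Let $\mathcal L_{\rm base}$ be sound on all variants of $\mathcal D$. In time polynomial in $n,d,1/\varepsilon,1/\delta$, one can construct a policy of depth at most $d$ that is, except with probability $\delta$, unsound on at most an $\varepsilon$ fraction of $\mathcal D$. If $\mathcal D$ is $d$-stratified and $\mathcal L_{\rm base}$ is focused, the policy is complete on every row.*

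*Proof.* Let $N$ bound the number of rows that $\mathcal L_{\rm base}$ draws with parameters $(\varepsilon/w,\delta/3w)$. Draw a list $T$ of $N$ rows, and let $a_1,\dots,a_N$ be their hidden complete assignments.

Repeat the following $d$ times. For each $x_i\in\mathcal W$, call $\mathcal L_{\rm base}$ on the uniform distribution over $T$ with parameters $(1/2N,\delta/3dw)$. Then apply the resulting layer to $T$.

If $T$ is now complete, call $\mathcal L_{\rm base}$ for each $x_i\in\mathcal W$ with parameters $(\varepsilon/w,\delta/3w)$, feeding it the rows of $T$ in order. Return $d$ copies of the resulting layer. If $T$ is not complete, make the same calls on $\mathcal D$ and return a single layer. The running time is polynomial.

As long as $T$ has no wrong entry, the uniform distribution over it is a variant, on which error $1/2N$ means no error at all. So, except with probability $\delta/3$, no wrong entry is ever written to $T$.

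Next, imagine making the final calls directly on the independent sample $a_1,\dots,a_N$. Except with probability $\delta/3$, the resulting predictors satisfy $P_i(a)=a[i]$ for all $i$ on a $1-\varepsilon$ fraction of the complete assignments. Being classical, they then write only true values into any $o\sqsubseteq a$, however they are chained. If $T$ was completed correctly, these imagined calls are the actual ones.

If $T$ was not completed, a union bound shows that the single layer has the required soundness except with probability $\delta/3$. The three failure probabilities sum to $\delta$.

In the stratified and focused case, Lemma 1(ii) shows first that $T$ is completed, and then that the returned policy is complete. □

The assumption of this scenario is strong. Applied to a list of one row, it lets the base algorithm certify a value that it has never seen. We turn to a guarantee that ordinary learners can deliver.

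### Scenario 2: Consistency on All Variants

The base algorithms that Michael (2014) points to are those of Michael (2010). They learn to agree with visible values, and their accuracy on hidden values follows when the masking process does not conceal mistakes too well. We use a condition of this kind that does not refer to a hypothesis class.

**Definition 3 (Revealing Environments).** *$\mathcal D$ is **$\eta$-revealing** if each attribute is observed with probability at least $\eta$, conditioned on $a$ and on all other entries of $o$.*

The masks may be correlated with each other and with the hidden values.

Assume that $\mathcal L_{\rm base}$ is consistent on all variants of $\mathcal D$. We shall call it only with parameters $(1/20,1/4)$. Let $s\ge1$ bound the number of rows that it then draws.

The ***vote*** of predictors $h_1,\dots,h_T$ for $x_i$ is defined as follows. If more than half of them return the same value, it returns that value. Otherwise, if none abstains, it returns the value of $h_1$. In all other cases it abstains. The vote is a classical predictor, and it is focused if its members are. If it conflicts with a row, then so do at least half of its members.

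The next lemma uses smooth boosting (Domingo and Watanabe 2000; Servedio 2003) to train a vote on rows that contain mistakes.

**Lemma 3 (Learning from Imperfect Rows).** *Let $\alpha=2^{-L}$ for an integer $L\ge1$. Let $\mathcal F$ be a distribution over pairs $(a,z)$, with $a$ occurring in $\mathcal D$, such that $\Pr[z\not\sqsubseteq a]\le\alpha/20s$. From $O(sL\log(2L/\delta')/\alpha)$ draws of $z$, one can construct a vote of $4L$ base predictors for $x_i$ that, except with probability $\delta'$, conflicts with $z$ with probability at most $2\alpha$.*

*Proof.* Put $\rho=\delta'/12L$ and $\omega(x)=\min\{1,2^x\}$. Suppose that $h_1,\dots,h_t$ have been chosen, and that $C_t(z)$ of them conflict with $z$. Define
$$X_t(z)=3C_t(z)-t-L,\qquad V_t(z)=\max\{\alpha,\ \omega(X_t(z))\}.$$
Let $\mathcal F_t$ be the distribution obtained by keeping each draw with probability $V_t(z)$. Run $\mathcal L_{\rm base}$ on $\mathcal F_t$ independently $\lceil\log_2(1/\rho)\rceil$ times. Using $O(\log(1/\rho))$ further kept rows, estimate the conflict probabilities of all the results to within $1/50$; by Hoeffding's inequality this fails with probability at most $\rho$. Let $h_{t+1}$ be the result with the least estimate.

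A round needs $K=O(s\log(1/\rho))$ kept rows, and we may take $K\ge4\ln(1/\rho)$. Since $V_t\ge\alpha$, they are obtained within $2K/\alpha$ draws, except with probability $e^{-K/4}\le\rho$. If they are not, finish the round with unfiltered rows. Over $4L$ rounds this gives the stated number of draws.

Filtering increases the probability of any event by a factor of at most $1/\alpha$. So a row of $\mathcal F_t$ has a wrong entry with probability at most $1/20s$. With probability at least $19/20$, none of the $s$ rows supplied to a run has a wrong entry. Conditioned on this, they are independent draws from a variant of $\mathcal D$.

Hence, with probability at least $\frac{19}{20}\cdot\frac34>\frac12$, a run returns a predictor whose conflict probability under $\mathcal F_t$ is at most $\frac1{20}+\frac1{20s}\le\frac1{10}$. Except with probability $3\rho$, the chosen $h_{t+1}$ therefore has conflict probability at most $\frac1{10}+\frac2{50}<\frac17$. Writing $\chi$ for its conflict indicator, and taking expectations under $\mathcal F$,
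$$\mathbf E[\chi\,\omega(X_t)]\le\mathbf E[\chi V_t]\le\tfrac17\mathbf E[V_t]\le\tfrac17\big(\mathbf E[\omega(X_t)]+\alpha\big).\tag{1}$$
Except with probability $\delta'$, (1) holds in all $4L$ rounds.

For integers $x$, let $\varphi(x)=2^x$ if $x\le0$, and $\varphi(x)=1+x$ otherwise. Then $\varphi(x+1)-\varphi(x)=\omega(x)$ and $\omega(x+1)\le2\omega(x)$. A conflict raises $X_t$ by $2$, and so raises $\varphi$ by at most $3\omega(X_t)$. Otherwise $X_t$ drops by $1$, and $\varphi$ drops by at least $\omega(X_t)/2$. By (1),
$$\mathbf E[\varphi(X_{t+1})-\varphi(X_t)]\le\tfrac72\mathbf E[\chi\,\omega(X_t)]-\tfrac12\mathbf E[\omega(X_t)]\le\alpha/2.$$
Since $\varphi(X_0)=\alpha$, we get $\mathbf E[\varphi(X_{4L})]\le(1+2L)\alpha$.

If the vote conflicts with $z$, then $C_{4L}(z)\ge2L$, so $X_{4L}(z)\ge L$ and $\varphi(X_{4L}(z))\ge1+L$. Markov's inequality gives the claim. □

The tolerated rate of mistakes is linear in the accuracy achieved. The accuracies of successive layers can therefore form a geometric sequence.

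> **Algorithm 1** SLAP with Votes
>
> **input:** depth $d$, parameters $\varepsilon,\delta,\eta$, rows from $\mathcal D$, base algorithm $\mathcal L_{\rm base}$.
>
> 1. Let $\lambda$ be the least power of two with $\lambda\ge60sw/\eta$.
> 2. Let $\alpha_d$ be the greatest power of two with $\alpha_d\le\varepsilon\eta/3w$, and let $\alpha_k=\alpha_d\lambda^{k-d}$.
> 3. Let $\mathbb P_0$ be the empty policy.
> 4. For $k=1,\dots,d$: for each $x_i\in\mathcal W$, apply Lemma 3 to fresh rows $\mathbb P_{k-1}(o)$, with $\alpha=\alpha_k$ and $\delta'=\delta/dw$. Append the resulting layer to $\mathbb P_{k-1}$ to obtain $\mathbb P_k$.
>
> **output:** the policy $\mathbb P_d$.

One difficulty remains. The rows $\mathbb P_{k-1}(o)$ need not be revealing, because whether $x_i$ was observed affects which other entries get filled in. Lemma 1(i) lets us argue in the original environment instead.

**Theorem 4 (Singly Exponential Dependence on Depth).** *Let $\mathcal D$ be $\eta$-revealing, and let $\mathcal L_{\rm base}$ be consistent on all its variants. Except with probability $\delta$, Algorithm 1 returns a policy that is unsound on at most an $\varepsilon$ fraction of $\mathcal D$. With $\lambda<120sw/\eta$ and $\ell=\log_2(\lambda^d/\varepsilon)$, it draws*
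$$N=O\!\left(\frac{w\,\lambda^d}{\varepsilon}\cdot\ell\,\log\frac{\ell w}{\delta}\right)$$
*rows and runs in time $N\cdot\mathrm{poly}(n,\ell,\log(1/\delta))$. If $\mathcal D$ is $d$-stratified and $\mathcal L_{\rm base}$ is focused, the policy is complete on every row.*

*Proof.* Let $\beta_k$ be the probability that $\mathbb P_k$ is unsound. We show by induction that $\beta_k\le3w\alpha_k/\eta$ for $k\ge1$, with each step failing with probability at most $\delta/d$. The case $k=d$ is the soundness claim.

We have $\beta_0=0$, and for $k>1$ the induction hypothesis gives $\beta_{k-1}\le3w\alpha_k/\lambda\eta$. In both cases $\beta_{k-1}\le\alpha_k/20s$, so Lemma 3 applies. Except with probability $\delta/d$, every vote $P_i$ in layer $k$ conflicts with $\mathbb P_{k-1}(o)$ with probability at most $2\alpha_k$.

Let $E_i$ be the set of pairs $(a,o)$ on which $\mathbb P_{k-1}$ is sound and $P_i$ then writes a wrong value. For such a pair $o[i]=*$. Let $o^+$ be $o$ with $a[i]$ revealed. The map $(a,o)\mapsto(a,o^+)$ is injective on $E_i$, and Definition 3 gives $\mathcal D(a,o)\le\mathcal D(a,o^+)/\eta$.

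Either $\mathbb P_{k-1}$ is unsound on $(a,o^+)$, or Lemma 1(i) gives $\mathbb P_{k-1}(o)\sqsubseteq\mathbb P_{k-1}(o^+)$. In the latter case $P_i$ repeats its wrong prediction on $\mathbb P_{k-1}(o^+)$, where the true value is visible, and so it conflicts. Thus $\mathcal D(E_i)\le(\beta_{k-1}+2\alpha_k)/\eta$, and
$$\beta_k\le\beta_{k-1}+\frac w\eta(\beta_{k-1}+2\alpha_k)\le\frac{3w\alpha_k}{\eta}.$$

For the cost, note that $d\le\ell$, that $\sum_k1/\alpha_k\le2/\alpha_1$, and that
$$\frac s{\alpha_1}\le\frac{6sw\lambda^{d-1}}{\varepsilon\eta}\le\frac{\lambda^d}{10\varepsilon}.$$
Summing the bound of Lemma 3 over layers and attributes gives $N$. Each row passes through $O(dw\ell)$ base predictors. Each of these is trained and evaluated in time polynomial in $n$, since its parameters are constants. Completeness follows from Lemma 1(ii). □

The dependence on $1/\varepsilon$ is now nearly linear at every depth, and the dependence on $1/\delta$ is polylogarithmic. For $\eta\ge1/\mathrm{poly}(n)$, polylogarithmic depth takes quasi-polynomial time, whereas the earlier bound is exponential already at logarithmic depth.

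If the strata are known and the base algorithm is focused, layer $k$ may be restricted to $\mathcal A_k$ with no change to the proof. Each vote is then applied only when all its inputs are known, so it may be replaced by its exact version.

## Barriers to Deeper Chaining

We now show that neither the exponent of Theorem 4 nor the use of variants can be avoided.

### Scenario 2 Revisited: The Exponent is Optimal

We use the decision form of learning parity with noise (Blum et al. 1993), at a low noise rate. For a constant $0<\gamma<1$, the assumption ***LPN($\gamma$)*** is as follows. Let $\sigma\in\mathbb F_2^m$ be uniform. Consider samples $(u,\langle u,\sigma\rangle+e)$, where $u$ is uniform and $e=1$ with probability $m^{-\gamma}$. No probabilistic polynomial-time algorithm distinguishes a stream of such samples from a stream of uniform pairs with non-negligible advantage. The rate $\gamma=1/2$ is the one used for public-key encryption following Alekhnovich (2003).

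The idea is to build a hierarchy in which each concept holds much more rarely than the concept above it. The lowest concepts are too rare to be learned. Their hidden values then act as noise for the next level, which becomes computationally unlearnable and acts as noise in turn.

**Theorem 5 (The Cost of Each Layer).** *Assume LPN($\gamma$). Fix $d\ge1$, $0<\zeta<1$, and an efficiently computable $\varepsilon=\varepsilon(m)$ with $m^{-O(1)}\le\varepsilon\le1/40$. For each large $m$ there is a family of $d$-stratified, $\frac12$-revealing environments, with $n=m^{1+o(1)}$ Boolean attributes and $w=m^{o(1)}$, such that:*

*(i) One focused base algorithm, with exact predictors and $s=O(n)$, is consistent on all variants of every member, and sound on the corrected runs of all focused policies.*

*(ii) No polynomial-time algorithm drawing at most $m^{1+\gamma(d-1)-\zeta}/\varepsilon$ rows returns, on every member and with probability at least $1/2$, a polynomial-time map that recovers $a$ from $o$ on a $1-\varepsilon$ fraction of the environment.*

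*Proof.* Put $\tau=m^{-\gamma}$, $\mu=2\tau$ and $r=\lceil\log_2^2m\rceil$. Take a complete $r^2$-ary tree, with leaves at level $1$ and the root at level $d$. It has polylogarithmically many nodes. Split the children of each node $v$ into groups $G_{v,1},\dots,G_{v,r}$ of size $r$; for a leaf the groups are empty. A member of the family is specified by a vector $\sigma_v\in\mathbb F_2^m$ for each node.

*The environment.* To generate an assignment, first give each node a bit $y_v$. The root has bit $1$ with probability $20\varepsilon$. The children of a node with bit $0$ have bit $0$. The children of a node with bit $1$ independently have bit $1$ with probability $\mu$.

Then, for each $v$ and each $t\le r$, draw a uniform $u_{v,t}\in\mathbb F_2^m$ and set
$$b_{v,t}=\langle u_{v,t},\sigma_v\rangle+\sum_{c\in G_{v,t}}y_c+\xi_{v,t}.\tag{2}$$
Here $\xi_v=0$ if $y_v=1$, and $\xi_v$ is uniform in $\mathbb F_2^r\setminus\{0\}$ otherwise.

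Stratum $\mathcal A_0$ holds all the $u_{v,t}$ and $b_{v,t}$. Stratum $\mathcal A_k$ holds three copies of $y_v$ for each node $v$ at level $k$. Each copy is masked by an independent fair coin. By (2), $y_v=1$ exactly when the lower strata satisfy $r$ homogeneous linear equations. So the environment is $d$-stratified and has the stated parameters.

*The base algorithm.* Fix a target copy of $y_v$. Given values for all lower strata, let $\mathbf x$ list the entries of $\mathcal A_0$ and the majority value of each lower triple. Call a row *usable* if its lower strata are fully known and the target is shown as $1$. Draw $M=\lceil2n/\varepsilon'\delta'\rceil$ rows, where $(\varepsilon',\delta')$ are the requested parameters. Let $U$ be the span of the vectors $\mathbf x$ of the usable rows. Return the exact predictor of the function
$$[\mathbf x\in U]\ \oplus\ [\text{some lower triple is not constant}].$$

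Suppose that some lower copy is masked and no lower triple shows two different values. Then this predictor abstains. Indeed, complete all triples to constants and flip one masked copy; only the second term changes. In every other case the second term is determined and $\mathbf x$ ranges over a subcube, so linear algebra evaluates the predictor.

On a variant, the predictor therefore abstains unless the lower strata are fully known. It never wrongly predicts $1$, since $U$ lies in the solution space of the equations. So it conflicts exactly on usable rows with $\mathbf x\notin U$. Among any $M+1$ rows, at most $n$ usable ones lie outside the span of the other usable ones. By symmetry, the expected conflict probability is at most $n/(M+1)$. Markov's inequality gives consistency, with $s=O(n)$.

In the corrected run of a focused policy, the lower strata depend only on $a$ and on the coins of those strata. The event that our predictor errs is thus independent of the coin of the target. Whenever that coin reveals the target, an error is a conflict. The expected error probability is therefore at most $2n/(M+1)$, and Markov's inequality proves (i).

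*Erasing the equations.* For (ii), choose the $\sigma_v$ independently and uniformly. Let the *view* consist of $N=O(m^{1+\gamma(d-1)-\zeta}/\varepsilon)$ rows, together with the true root bit of each. To *erase* $v$ is to replace $b_{v,1},\dots,b_{v,r}$ by fresh uniform bits in every row. We claim that erasing all nodes changes the acceptance probability of any polynomial-time test by $o(1)$.

First let $\xi_v$ be uniform on all of $\mathbb F_2^r$ whenever $y_v=0$. This changes the view by statistical distance at most $Nw2^{-r}=o(1)$. It remains to erase each $v$ in the rows where $y_v=1$.

A leaf $v$ has bit $1$ in an expected $20\varepsilon\mu^{d-1}N=O(m^{1-\zeta})$ rows. Except with probability $O(rm^{-\zeta})$, there are at most $m/2r$ such rows. They contain at most $m/2$ vectors $u_{v,t}$, which are linearly independent except with probability $2^{-m/2}$. The inner products of these vectors with $\sigma_v$ are then independent and uniform, and $\sigma_v$ is used nowhere else. Erasing all leaves thus costs statistical distance $o(1)$.

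Now erase the other nodes one at a time, in order of level. Consider a node $v$ whose children are already erased, and a row with $y_v=1$. Call a child $c$ *free* if its three copies are masked and none of its own children has bit $1$. Children are free independently, each with probability at least $(1-\mu)/8\ge1/16$. So, except with negligible probability $Nr(15/16)^r$, every group $G_{v,t}$ in every such row has a free child. Let $c_t$ be the first one.

Condition on all masks, and on all node bits other than those of the children of $v$. This determines which children are free, and leaves the bits of the children independent. A free child with $R\in\{0,r^2\}$ children of its own has bit $1$ with probability
$$\tau'=\frac{\mu(1-\mu)^R}{\mu(1-\mu)^R+1-\mu}.$$
Since $\mu r^2\to0$, we have $\tau\le\tau'\le2\tau$ for large $m$.

The bit $y_{c_t}$ enters the view only through $b_{v,t}$, because its copies are masked and $c_t$ is erased. We can therefore generate the view from an LPN challenge whose secret is $\sigma_v$:

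1. Sample the masks, the node bits and the other secrets, and discard the bits $y_{c_t}$.
2. For each row with $y_v=1$ and each $t$, take a fresh challenge pair $(u,b)$ and set $u_{v,t}=u$.
3. Flip $b$ with probability $(\tau'-\tau)/(1-2\tau)$, which raises a noise rate of $\tau$ to $\tau'$. Add the bits of the other children in $G_{v,t}$ to obtain $b_{v,t}$.
4. Generate all remaining entries directly.

LPN samples yield the view before $v$ is erased, and uniform pairs yield the view after. There are polylogarithmically many nodes. A test with constant overall advantage would thus break LPN($\gamma$), by applying this reduction at a random internal node. The claim follows.

*Conclusion.* Once all nodes are erased, rows are independent of each other, and $\mathcal A_0$ is independent of the node bits. Consider the event that the three copies of the root are masked and all other nodes have bit $0$. Given this event, the row is independent of the root bit. Hence every map fails to recover the root bit with probability at least
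$$\tfrac18\min\{20\varepsilon(1-\mu)^{r^2},\ 1-20\varepsilon\}\ge2\varepsilon$$
for large $m$.

Suppose that an algorithm as in (ii) exists. Run it and its output within their time bounds, and apply the output to $\lceil r/\varepsilon\rceil$ further rows. Accept if the root bit is missed on at most a $3\varepsilon/2$ fraction of them. By Chernoff bounds, this test accepts the real view with probability at least $1/2-o(1)$, and the erased view with probability $o(1)$. This contradicts the claim. □

By part (i), both Michael's Theorems 6–7 and our Theorem 4 apply to these environments.

**Corollary 6 (Constant Depth is the Limit).** *Consider stratified, $\frac12$-revealing environments with base algorithms as in Theorem 5(i). Consider the task of returning, with probability at least $1/2$, a policy that is sound and complete on a $1-\varepsilon$ fraction of the environment.*

*(i) If LPN($\gamma$) holds for some $\gamma$, then the task cannot be solved in polynomial time for any depth $d(n)\to\infty$, even with $\varepsilon=1/40$.*

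*(ii) If LPN($\gamma$) holds for every $\gamma<1$, fix $d$, let $w=n^{o(1)}$, and let $n^{-O(1)}\le\varepsilon\le1/40$. In polynomial time, $n^{d+o(1)}/\varepsilon$ rows suffice, and $n^{d-\kappa}/\varepsilon$ rows do not suffice for any constant $\kappa>0$.*

*Proof.* (i) Suppose that time $n^c$ suffices. Apply Theorem 5 with a constant depth $d_0>1+c/\gamma$. Its environments are $d(n)$-stratified for all large $n$, which gives a contradiction.

(ii) The upper bound is Theorem 4 with $s=O(n)$. For the lower bound, take $\gamma$ close to $1$ and $\zeta$ close to $0$ in Theorem 5. □

### Scenario 3: Soundness on All Re-Maskings

Suppose finally that the base algorithm is sound under every masking process, but only for the given distribution of complete assignments. This covers all corrected runs, so Michael's upper bound applies.

A ***black-box procedure*** draws rows from the environment, calls the base algorithm on any rows it chooses, and evaluates the returned predictors anywhere. It must recover the complete assignment of a fresh test row, and it may make further calls after seeing that row. Its computation is unrestricted. As usual in black-box lower bounds, the base algorithm and its predictors may consult tables at unit cost, and the procedure has no direct access to these tables.

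**Theorem 7 (Doubly Exponential Dependence on Depth).** *Let $d\ge2$, $4^{d+2}\log_2m\le m$ and $n=(d+1)m$. Consider a black-box procedure that draws fewer than $n^{4^d}$ rows and feeds fewer than $n^{4^d}$ rows in total to the base algorithm. There are a $d$-stratified, $\frac12$-revealing environment over $n$ Boolean attributes and a base algorithm such that:*

*(i) The base algorithm is focused, returns exact predictors, and is sound on all re-maskings. It draws at most $\max\{(4n/\varepsilon)^{16},1/\delta\}$ rows.*

*(ii) The procedure recovers the test row with probability $o(1)$ as $m\to\infty$.*

*Proof.* Put $p_0=1/2$. For $j\ge1$ put
$$p_j=m^{-4^j},\qquad\varepsilon_j=4mp_j,\qquad M_j=1/p_{j+1}=p_j^{-4}.$$
Then $n^{4^d}\le M_d\le2^{m/4}$.

*The environment.* For $1\le k\le d$, $0\le i<d$ and $u\in\{0,1\}^m$, draw a table entry $e_{k,i}(u)\in\{0,1\}^m$. All bits are independent, and those of $e_{k,i}$ equal $1$ with probability $p_i$. Let
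$$g_{k,j}(u)=\bigoplus_{i<j}e_{k,i}(u).$$
Stratum $\mathcal A_0$ holds a uniform *identifier* $u$. Stratum $\mathcal A_k$ holds the $m$ bits of $g_{k,d}(u)$, each masked by an independent fair coin.

For $j\ge1$, we have $g_{k,j}(u)\ne g_{k,d}(u)$ with probability at most $2mp_j$, independently for different $u$. Call the tables *good* if, for all $k$ and all $1\le j\le d$, this happens on at most an $\varepsilon_j$ fraction of the identifiers. Since $p_j2^m\ge1$, a Chernoff bound shows that the tables are good with probability $1-o(1)$.

*The base algorithm.* Suppose that it is asked for bit $t$ of stratum $k$, with parameters $(\varepsilon,\delta)$. It takes as its *level* the least $j\in\{1,\dots,d-1\}$ with $\varepsilon_j\le\varepsilon$. If there is none, or if $\delta<2^{-m/4}$, it takes $j=d$. It then draws $M_j$ rows.

This number obeys the bound in (i). We have $M_1=m^{16}$. If $j>1$ and $\varepsilon<\varepsilon_{j-1}$, then $M_j=p_{j-1}^{-16}<(4m/\varepsilon)^{16}$. If $\delta<2^{-m/4}$, then $M_d<1/\delta$.

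Call a row *full* if all strata below $k$ are known. The algorithm returns bit $t$ of $g_{k,j}(u)$ as its predictor if $j=d$, or if $k=1$, or if all of the following hold:

- (a) The full rows have distinct identifiers.
- (b) There are at least $p_jM_j$ full rows.
- (c) In at most $8m$ full rows does stratum $k-1$ differ from $g_{k-1,j+1}(u)$.

Otherwise it returns the parity of all attributes below stratum $k$. That predictor abstains on every row that is not full.

Fix good tables and a re-masking. The predictor taken from $g_{k,j}$ errs with probability at most $\varepsilon$. So does the parity predictor, unless a row is full with probability greater than $\varepsilon\ge2p_j$.

In that remaining case, (a) fails with probability at most $M_j^22^{-m}\le2^{-m/2}$, and (b) fails with probability at most $e^{-p_jM_j/4}\le e^{-m}$. The count in (c) has mean at most $\varepsilon_{j+1}M_j=4m$, so (c) fails with probability at most $e^{-4m/3}$. The total is below $2^{-m/4}\le\delta$. This proves (i) for all good tables.

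*The procedure.* Let the tables be random again. The procedure cannot afford a call of level $d$, and it makes fewer than $M_d$ calls.

Sample in advance the identifiers and masks of $M_d$ environment rows, including the test row. With probability $1-o(1)$, the identifiers are distinct, every row masks a bit in each of $\mathcal A_1,\dots,\mathcal A_d$, and the test row masks at least $m/3$ bits of $\mathcal A_d$. Fix such an outcome.

Call bit $t$ of $e_{k,i}(u)$ *secret* if $k+i\ge d$ and none of these rows has identifier $u$ and shows bit $t$ of stratum $k$. Every entry $e_{k,i}(u)$ with $k+i\ge d$ contains a secret bit. Fix all non-secret bits and the coins of the procedure. This determines the observed environment rows.

Call a request for stratum $k$ at level $j$ *low* if $k+j\le d$, and *high* otherwise. For a low request, both the test and the entire returned predictor depend only on non-secret bits. A high request has $k\ge2$, because $j<d$. Consider the idealized run in which every high request returns the parity predictor. This run is determined by what we have fixed.

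Take a high request of the idealized run that satisfies (a) and (b). For each of its full rows, $g_{k-1,j+1}(u)$ has the summand $e_{k-1,j}(u)$, which contains a secret bit. So the row differs from $g_{k-1,j+1}(u)$ with probability at least $p_j$, whatever values the procedure put in it. By (a), these events are independent. By (b), their expected number is at least $p_j^2M_j\ge m^8$. Hence (c) holds with probability at most $e^{-m}$.

By a union bound, the real run equals the idealized run except with probability $M_de^{-m}=o(1)$. The output of the idealized run is fixed. The masked bits of $\mathcal A_d$ in the test row are independent and uniform, because they include secret bits of $e_{d,0}$ as summands. The output matches them with probability at most $2^{-m/3}$.

Thus the success probability is $o(1)$ on average over the tables. Since almost all tables are good, it is $o(1)$ for some good tables. □

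## Applications and Implications

Theorem 4 applies to any known hierarchy of PAC-learnable concepts in a revealing environment. Given an ordinary PAC learner, train it on the rows in which the target and all lower strata are known, and abstain whenever a lower attribute is missing. If such rows are rare, conflicts are rare as well. If they are common, there are enough of them to learn from. This yields a focused base algorithm that is consistent on all variants.

The barrier in Theorem 5 is purely computational. With unlimited time, one can search for vectors $\sigma_v$ under which the bits computed from $\mathcal A_0$ match every visible entry. There are at most $2^{wm}$ choices. A choice that is wrong on an $\varepsilon$ fraction of the environment is refuted by each row with probability at least $\varepsilon/2$. So $n^{1+o(1)}/\varepsilon$ rows suffice at every fixed depth, while efficient learners pay a further polynomial factor for each layer.

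## Conclusions and Related Work

The cost of depth in SLAP is polynomial, singly exponential, or doubly exponential, according to what the base algorithm guarantees. The doubly exponential lower bound is unconditional and concerns black-box procedures. The singly exponential one concerns all efficient algorithms and rests on LPN. We have not determined the optimal dependence on $w$ and $\eta$.

The closest work is Michael (2014), to which the framework, the layer-by-layer scheme and the question are due. He observes that earlier mistakes act as malicious noise for later layers, and he suggests exploring links with boosting. His Theorem 8 is also a cryptographic barrier, but it uses a concept that is hard to learn on its own. In Theorem 5 every concept is easy, and the difficulty comes from depth. The passage from consistency to accuracy in Theorem 4 adapts an idea of Michael (2010) to chained policies.

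Rivest and Sloan (1994) learn deep hierarchies of simple concepts from fully specified inputs. Valiant (2000) chains rules that were learned in parallel. The last step of Theorem 2 is that argument, in the form of Theorem 3 of Michael (2014). Our addition there is the preceding completion of the sample.

Lemma 3 assembles known techniques. Boosting by filtering is due to Schapire (1990) and Freund (1995), and capped weights to Domingo and Watanabe (2000). A potential of the shape we use appears in Kalai and Kanade (2009). Servedio (2003) uses smoothness to tolerate malicious noise, and Kearns and Li (1993) repeat a learner until it receives a clean sample. It is well known that boosting makes the dependence on $1/\varepsilon$ nearly linear. What Theorem 4 adds is an analysis of chains of abstaining predictors under correlated masks, with a loss per layer that matches Theorem 5.

The span-based learner in Theorem 5 is the standard closure algorithm (Helmbold, Sloan, and Warmuth 1992). Gaps between computational and information-theoretic sample complexity were established by Decatur, Goldreich, and Ron (1999) and Servedio (2000). The gap here compounds across levels, each of which is learnable from linearly many complete rows.

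Recent work on hierarchies of labels (Daniely 2026) and on chains of thought (Joshi et al. 2025; Hanneke, Mehalel, and Moran 2026) obtains mild dependence on depth when all intermediate values are seen during training. Theorem 5 shows that hiding such values by fair coins can destroy this mild dependence for hierarchies of learnable concepts. Joshi et al. (2026) prove hardness for a different reason, namely that traces come from several generators. Kou, Wang, and Meka (2026) prove a statistical barrier for a single halfspace whose inputs are randomly erased. In our hard environments the inputs are always visible, and little data is needed statistically.
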